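# On the True Size of Neighbor Explosion in Training GCNs: A Tight Quasi-Polynomial Law and Variance Reduction without History

Claude

*Autonomous unpublished manuscript*

## Abstract

The receptive field of a graph convolutional network (GCN) grows exponentially with its depth $L$. Existing samplers with general accuracy guarantees either inherit this growth or pay for the size of the graph, typically by storing an embedding of every node. We show that neither cost is necessary for smooth activations such as tanh, sigmoid, GELU and SiLU. On every graph and for all weights, an embedding can be estimated to within $\varepsilon$ times the spectral-norm bound of the network in $L^{O(\log(1/\varepsilon))}$ operations, with memory independent of the graph. The cost is therefore polynomial in depth at each fixed accuracy. For spectrally normalized networks, we train to $\varepsilon$-stationarity in $L^{O(\log L)}\varepsilon^{-4-o(1)}$ operations, without full-batch steps or stored embeddings. We also prove a matching lower bound. For small $\varepsilon\ge 1/L$, both inference and training to excess loss $\varepsilon$ have query complexity $L^{\Theta(\log(1/\varepsilon))}$ at polynomial width. In particular, no sampling method is polynomial in depth and inverse accuracy together.

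## 1 Introduction

Graph convolutional networks [1] are a standard model for learning on relational data. Each layer averages the embeddings in a node's neighborhood and then applies a weight matrix and an activation. An output of an $L$-layer network thus depends on every node within $L$ hops. On a large graph, even one term of the training loss can be too expensive to compute. This is known as *neighbor explosion*.

Sampling methods replace each neighborhood by a small random subset [2–5]. The activations turn the sampling noise into bias, which further training steps do not remove. Cong, Ramezani and Mahdavi [7] identified this residual error and asked whether it can be eliminated without aggregating all neighbors. Their remedy, building on [6], uses historical embeddings as control variates. It needs a table with an entry for every node and layer, and periodic passes over the whole graph. The known methods that control the bias at a cost independent of the graph [11–13] take time exponential in $L$.

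This leaves a basic question. *How many nodes must be sampled to evaluate or train a deep GCN on an arbitrarily large graph?* The question is sharpest when no layer amplifies errors, because an exponential cost then cannot be blamed on instability.

In this paper, we answer it for a class of smooth activations. The answer is $L^{\Theta(\log(1/\varepsilon))}$, and the depth factor stops growing at $L^{\Theta(\log L)}$ once $\varepsilon\le1/L$. The starting point is a bias–variance inequality. Every 1-Lipschitz activation is nonexpansive for squared bias plus variance. We show that activations like tanh remain nonexpansive when the variance is given a weight $\lambda<1$. As a result, one correction of a control variate shrinks its error by a constant factor *at all layers at once*. After $O(\log(1/\varepsilon))$ corrections the estimate is accurate, and so few rounds can be recomputed on demand instead of stored.

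**Contributions.**

- We prove that sampling one neighbor per layer, with a damped update of the control variate, contracts at a rate independent of depth, width and graph (Proposition 1).
- We give an estimator, `RCV`, that uses $L^{O(\log(1/\varepsilon))}$ operations and no table of embeddings (Theorem 1). Earlier graph-independent bounds are exponential in $L$.
- We give a faster version for high accuracy, `RCV+`. It yields nearly unbiased gradients and reaches an $\varepsilon$-stationary point in $L^{O(\log L)}\varepsilon^{-4-o(1)}$ operations (Theorem 2).
- We prove that the depth dependence is optimal, up to a constant in the exponent, for inference and for minimizing the training loss (Theorem 3). The lower bound covers all adaptive algorithms and holds for ordinary tanh GCNs on undirected forests.

**Organization.** Section 2 reviews earlier work and Section 3 states the model. Section 4 analyzes sampling with one neighbor. Sections 5 and 6 present the two algorithms, Section 7 gives the matching bounds, and Section 8 concludes. All proofs are in the appendices.

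## 2 Related works

**Training GCNs via sampling.** Nodes can be sampled per neighborhood [2], per layer [3, 4], or as a subgraph [5]. `VRGCN` [6] introduced historical embeddings as control variates, and `SGCN+` and `SGCN++` [7] combine them with snapshots and gradient variance reduction. `GNNAutoScale` [8], `GraphFM` [9] and `LMC` [10] also keep per-node histories. Our control variate has the form used in [6], and our damping resembles the feature momentum of [9].

**Theoretical analysis.** Sato, Yamada and Kashima [11] proved that neighbor sampling estimates an embedding with $\widetilde O(\varepsilon^{-2L})$ queries at fixed depth. They left its optimality for $L\ge2$ open. The convergence analyses in [6, 7, 9, 10] concern algorithms whose memory grows with the graph.

**Training GCNs and nested expectations.** A GCN is a repeatedly nested expectation. Syed and Wang [12] and Şen, Hu and Kuhn [13] use multilevel Monte Carlo to estimate smooth nested expectations at cost $O(\varepsilon^{-2})$, and [13] reaches stationarity at cost $O(\varepsilon^{-4})$. Their estimators branch at every level, so the hidden factor is exponential in depth. Beck, Jentzen and Kruse [14] obtain polynomial cost for time-discretization schemes, where the nonlinear part of each step is $O(1/L)$. A GCN layer has no such small factor.

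We borrow several tools. These are multilevel sums [15], randomized levels [16], their recursive use as in [14], and the iterative improvement of control variates [17]. Recomputing iterates on demand has been used in convex multistage optimization [18, 19]. The lower bound uses the link between secret sharing and bounded indistinguishability [20], and the classical fact that different distributions can have equal characteristic functions on an interval [21].

## 3 Problem formulation

Let $P$ be a row-stochastic matrix on a finite set of nodes, for example mean aggregation on a directed or undirected graph. Node $v$ has a feature $x_v\in\mathbb R^d$. A GCN of depth $L\ge2$ with parameters $\theta=(W_\ell,b_\ell)_{\ell\le L}$ computes

$$
h_v^0=x_v,\qquad z_v^\ell=W_\ell\sum_uP_{vu}h_u^{\ell-1}+b_\ell,\qquad h_v^\ell=\sigma(z_v^\ell),
\tag{1}
$$

where $\sigma$ acts on each coordinate. The training loss $\mathcal L(\theta)$ is the average of $f_v(h_v^L)$ over the labeled nodes $v$. Vectors, including $\theta$, carry the Euclidean norm, and $\|W\|$ is the spectral norm.

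A *query* draws a neighbor $u\sim P_{v\cdot}$, reads a feature, or draws a labeled node with its loss. An *operation* is a query, an evaluation of $\sigma$, $f_v$ or their derivatives, or a standard linear-algebra step on $d$-vectors or $d\times d$ matrices.

**Assumption 1.** The activation is $C^4$, with $\sigma(0)=0$ and $\sigma'\ge-1/2$, and $\sigma'$ is $L_\sigma$-Lipschitz. For some $c_1,c_2>0$ and all real $z$,

$$
c_1\min\{1,z^2\}\le1-\sigma'(z)\le c_2\min\{1,z^2\}.
$$

In words, the slope has a single nondegenerate peak. This holds for tanh and arctan. It holds for sigmoid, erf, GELU and SiLU after replacing $\sigma(z)$ by $(\sigma(z_0+z)-\sigma(z_0))/\sigma'(z_0)$, where $z_0$ maximizes the slope. That change is absorbed by the weights, the biases and the output scale. Throughout, $C$, $c$ and the constants in $O(\cdot)$ depend only on $\sigma$.

The results on training use two more assumptions.

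**Assumption 2.** All features have norm at most $1$. The parameters lie in $\Theta=\{\theta:\|W_\ell\|\le1,\ \|b_\ell\|\le B\text{ for all }\ell\}$, where $B\ge1$.

**Assumption 3.** Each $f_v$ and each $\nabla f_v$ is 1-Lipschitz.

## 4 A bias–variance analysis of sampling with one neighbor

### 4.1 The effect of an activation

For a random vector $X$, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$ and

$$
\|X\|_\lambda^2=\|\mathbb EX\|^2+\lambda\operatorname{Var}X .
$$

**Lemma 1.** Under Assumption 1 there is $\lambda\in[1/2,1)$, depending only on $\sigma$, such that

$$
\|\sigma(a+X)-\sigma(a)\|_\lambda\le\|X\|_\lambda
$$

for every fixed vector $a$ and every square-integrable $X$.

We fix this $\lambda$ and set $\alpha=1-\lambda$. The lemma says that an activation can increase the squared bias only by removing a proportional amount of mean-square error. It fails for ReLU at every $\lambda<1$: take $a=0$, and let $X$ be uniform on $\{-1,M\}$ with $M$ large.

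### 4.2 A contraction that does not depend on depth

A *field* $g$ assigns a vector $g_v^\ell$ to every node $v$ and every layer $0\le\ell\le L$. The error made by sampling the single neighbor $u$ of $v$ is

$$
\partial^\ell g(v,u)=g_u^{\ell-1}-\sum_wP_{vw}g_w^{\ell-1}.
$$

A *control* for $g$ is a randomized routine $C^\ell(v,u)$ with mean $\partial^\ell g(v,u)$. Every call to a routine uses fresh randomness. Along the walk $v_\ell=v$, $v_{i-1}\sim P_{v_i\cdot}$, define

$$
\mathcal E(g)=\max_{v,\ell}\sum_{i=1}^\ell\mathbb E\|\partial^ig(v_i,v_{i-1})\|^2,\qquad
\mathcal N(C)=\max_{v,\ell}\sum_{i=1}^\ell\mathbb E\operatorname{Var}\big(C^i(v_i,v_{i-1})\mid v_i,v_{i-1}\big).
$$

Note that $\sqrt{\mathcal E}$ is a seminorm.

The *walk estimator* with control $C$ starts from $H(v,0)=x_v$. For $\ell\ge1$, it draws one $u\sim P_{v\cdot}$ and sets

$$
Z(v,\ell)=W_\ell\big(H(u,\ell-1)-C^\ell(v,u)\big)+b_\ell,\qquad H(v,\ell)=\sigma(Z(v,\ell)).
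\tag{2}
$$

It is exact when $C=\partial h$. For any other control, its mean can be used to improve that control.

**Proposition 1.** Suppose Assumption 1 holds and all $\|W_\ell\|\le1$. Let $C$ be a control for $g$, let $m=\mathbb EH$, and put $R=\lambda\,\mathcal E(g-h)+\alpha\lambda\,\mathcal N(C)$. Then

$$
\mathcal E(\lambda g+\alpha m-h)\le R,
$$

and for all $v$ and $\ell\ge1$,

$$
\mathbb E\|H(v,\ell)-h_v^\ell\|^2\le\mathbb E\|Z(v,\ell)-z_v^\ell\|^2\le\frac R{\alpha\lambda}.
$$

The field $g$ may be arbitrarily far from $h$, and the contraction factor $\lambda$ does not involve $L$.

## 5 RCV: Variance reduction without history

Proposition 1 suggests repeating the update $g\leftarrow\lambda g+\alpha m$. *Can this be done without storing $g$?* The method of recursive control variates, `RCV`, represents the $k$th field by a routine $G_k$ that samples it at any requested node.

Let $o^0=0$ and $o^\ell=\sigma(W_\ell o^{\ell-1}+b_\ell)$. These are the embeddings when all features vanish. Set

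$$
q=1-\alpha/2,\qquad A=8/\alpha,\qquad n_{k,j}=\big\lceil20AL\,(k-j+1)^2\,q^{\,j-k}\big\rceil .
$$

We write $\operatorname{avg}_n$ for the average of $n$ independent draws.

> **Algorithm 1** `RCV`
>
> 1. $G_0(v,\ell)$ returns $o^\ell$.
> 2. $C_k^\ell(v,u)$ returns
> $$\operatorname{avg}_{n_{k,k}}G_k(u,\ell-1)-o^{\ell-1}-\sum_{j=1}^k\operatorname{avg}_{n_{k,j}}\big[G_j(u',\ell-1)-G_{j-1}(u',\ell-1)\big],$$
> where each draw of a bracket uses one new $u'\sim P_{v\cdot}$.
> 3. $H_k(v,\ell)$ runs the walk estimator (2) with control $C_k$.
> 4. $G_{k+1}(v,\ell)$ returns $\lambda G_k(v,\ell)+\alpha H_k(v,\ell)$.

**Theorem 1 (Cost of `RCV`).** Suppose Assumption 1 holds. Take any graph, any parameters and any node $v$, and let

$$
\Lambda=\max_u\|x_u\|\prod_{\ell=1}^L\|W_\ell\|.
$$

For $\varepsilon\in(0,1/2]$, let $k$ be the least integer with $Aq^k\le\varepsilon^2$. Then

$$
\mathbb E\|G_k(v,L)-h_v^L\|^2\le\varepsilon^2\Lambda^2 .
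$$

The call uses $L^{O(\log(1/\varepsilon))}$ operations and $O(Ld\log(1/\varepsilon))$ words of memory besides the parameters.

The proof is in Appendix A. The size and the degrees of the graph play no role. The choice of sampled nodes does not depend on the weights, so the same sample can be used for every $\theta$.

**Remark 1.** Theorem 1 extends to symmetric normalization when there are no biases. If $d_v$ is the degree of $v$, then $h_v^\ell/\sqrt{d_v}$ obeys (1) with mean aggregation and activation $\sigma(\sqrt{d_v}\,z)/\sqrt{d_v}$. Lemma 1 is invariant under this rescaling, and $o=0$. The same proof gives error $\varepsilon\Lambda\sqrt{d_v/d_{\min}}$.

## 6 RCV+: High accuracy and training

In Theorem 1, the exponent of $1/\varepsilon$ grows like $\log L$. *Can the usual Monte Carlo rate be recovered while keeping the mild dependence on depth?* It can, because the bias of a walk estimator is quadratic in its error. Once the error is below a fixed inverse power of $L$, most rounds can be skipped.

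Let $k_0\ge3$ be the least integer with $L_\sigma^2A^2L^3q^{k_0/3}\le1$. Thus $k_0=O(\log L)$.

> **Algorithm 2** `RCV+`
>
> Use Algorithm 1, with one change. For $k>k_0$, put $k'=\lceil2k/3\rceil$, and let $G_k(v,\ell)$ return the average of $\lceil q^{k'-k}\rceil$ draws of $H_{k'}(v,\ell)$.

Appendix B shows that $\nabla\mathcal L$ is $L_F$-Lipschitz on $\Theta$, with $L_F=(LB)^{O(1)}$. We measure stationarity by the usual gradient mapping

$$
\mathcal G(\theta)=L_F\big(\theta-\Pi_\Theta(\theta-\nabla\mathcal L(\theta)/L_F)\big),
$$

where $\Pi_\Theta$ is Euclidean projection.

**Theorem 2 (Convergence of `RCV+`).** Suppose Assumptions 1–3 hold. For $\varepsilon\in(0,1/2]$ and a large enough constant $C$, put

$$
\mathcal Q=\exp\big(C(\log L)^2+C(\log\log(8/\varepsilon))^2\big)=L^{O(\log L)}\varepsilon^{-o(1)}.
$$

1. Any $h_v^\ell$ or $z_v^\ell$ can be estimated with mean-square error at most $\varepsilon^2$ in $\mathcal Q\,\varepsilon^{-2}$ operations.
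2. There is an estimator of $\nabla\mathcal L(\theta)$ with bias at most $\varepsilon$, second moment $(LB\log(2/\varepsilon))^{O(1)}$, and expected cost $B^{O(1)}\mathcal Q$.
3. Projected mini-batch SGD with this estimator returns $\hat\theta$ with $\mathbb E\|\mathcal G(\hat\theta)\|^2\le\varepsilon^2$, at expected total cost $B^{O(1)}\mathcal Q\,\varepsilon^{-4}$.

The proof is in Appendix B. Part 3 removes the residual error studied in [7] with no snapshot and no history. It matches the $\varepsilon^{-4}$ rate of [13] up to $\varepsilon^{-o(1)}$, and it replaces the exponential depth factor by a quasi-polynomial one.

## 7 Matching bounds for inference and training

*Could a better sampler, perhaps an adaptive one, be polynomial in both $L$ and $1/\varepsilon$?* The next theorem rules this out. Call $\hat\theta\in\Theta$ an *$\varepsilon$-minimizer* if $\mathcal L(\hat\theta)\le\min_\Theta\mathcal L+\varepsilon$. In this section only queries are counted, and success means success with probability at least $2/3$.

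**Theorem 3 (Query complexity).** Suppose Assumptions 1–3 hold, and let $\varepsilon\le1/2$.

1. On every graph, an $\varepsilon$-minimizer can be found with $(Bd)^{O(1)}L^{O(\log(1/\varepsilon))}$ queries.
2. There are constants $c,\varepsilon_0,L_0>0$ such that the following holds for all $L\ge L_0$ and $\varepsilon\le\varepsilon_0$. There are a width $d\le L^3$, an undirected forest with mean aggregation, two labeled nodes with linear losses, and bias-free parameters $\theta^*\in\Theta$ for which each task below needs at least
$$
L^{\,c\log\min\{L,\,1/\varepsilon\}}
$$
feature queries, in the worst case over the features:
   - estimating the output at a labeled node under $\theta^*$ to within $\varepsilon$;
   - finding an $\varepsilon$-minimizer.

   This holds for randomized adaptive algorithms that know the whole graph.

The proof is in Appendix C. The hard instance stacks copies of a secret-sharing gadget. The network decodes each gadget while losing only a constant factor of the signal. A sampler learns nothing from a gadget until it has recovered $L^{\Omega(1)}$ of its shares.

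For $1/L\le\varepsilon\le\varepsilon_0$, Theorems 1 and 3 give the complexity $L^{\Theta(\log(1/\varepsilon))}$. For smaller $\varepsilon$, Theorem 3 shows that the factor $L^{O(\log L)}$ in Theorem 2(1) is also necessary.

## 8 Conclusion

For spectrally normalized GCNs with activations such as tanh and GELU, neighbor explosion is quasi-polynomial. Recomputed control variates attain this cost on every graph, and no sampler improves the exponent by more than a constant factor.

The results have limits. Assumption 1 excludes ReLU, ELU and softplus. The constants in the exponents are large, and we make no claim of practical speed. The hard graphs are exponentially large in a power of $L$. Theorem 3(1) bounds queries only; the guarantee on running time, Theorem 2(3), is for stationarity.

## Appendix A. Proof of Theorem 1

### A.1 Supporting lemmas

**Proof of Lemma 1.** Both squared norms are sums over coordinates, so it suffices to treat scalars. Let $w(t)\in[0,3/2]$ be the average of $1-\sigma'$ on the segment from $a$ to $a+t$. Then

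$$
Y:=\sigma(a+X)-\sigma(a)=X-Xw(X).
$$

Put $\omega(r)=\min\{1,(|a|+r)^2\}$. Assumption 1 gives $w(t)\le c_2\,\omega(|t|)$. On at least half of the segment,

$$
|z|\ge\max\{|t|/4,\ |a|-|t|\}\ge(|a|+|t|)/9 .
$$

Hence $w(t)\ge(c_1/162)\,\omega(|t|)$.

Let $S=\mathbb E[X^2w(X)]$ and $c_3=162c_2/c_1$. The functions $r$ and $r\omega(r)$ are nondecreasing, so Chebyshev's association inequality gives

$$
\mathbb E|X|\cdot\mathbb E[|X|w(X)]\le c_2\,\mathbb E|X|\cdot\mathbb E[|X|\omega(|X|)]\le c_2\,\mathbb E[X^2\omega(|X|)]\le c_3S .
$$

Also $(\mathbb E[Xw(X)])^2\le\frac32S$. It follows that

$$
(\mathbb EY)^2-(\mathbb EX)^2\le(2c_3+\tfrac32)S,\qquad
\mathbb EX^2-\mathbb EY^2=\mathbb E[X^2w(X)(2-w(X))]\ge\tfrac12S .
$$

With $\kappa=4c_3+3$, we obtain $(\mathbb EY)^2+\kappa\,\mathbb EY^2\le(\mathbb EX)^2+\kappa\,\mathbb EX^2$. Divide by $1+\kappa$ and take $\lambda=\kappa/(1+\kappa)$. ∎

**Proof of Proposition 1.** Let $\Phi(v,\ell)=\|H(v,\ell)-h_v^\ell\|_\lambda^2$, so that $\Phi(v,0)=0$. Fix $v$ and $\ell\ge1$, draw $u\sim P_{v\cdot}$, and put

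$$
X=H(u,\ell-1)-C^\ell(v,u)-(Ph^{\ell-1})_v,\qquad
\beta=\partial^\ell(m-h)(v,u),\qquad e=\partial^\ell(g-h)(v,u).
$$

The control has mean zero after averaging over $u$. Therefore $\mathbb EX=(P(m-h)^{\ell-1})_v$, and

$$
\|\mathbb EX\|^2=\mathbb E\|m_u^{\ell-1}-h_u^{\ell-1}\|^2-\mathbb E\|\beta\|^2 .
$$

Given $u$, the two random terms of $X$ are independent, and $\mathbb E[X\mid u]-\mathbb EX=\beta-e$. Thus

$$
\operatorname{Var}X=\mathbb E\operatorname{Var}(H(u,\ell-1)\mid u)+\nu+\mathbb E\|\beta-e\|^2,
\qquad \nu:=\mathbb E\operatorname{Var}(C^\ell(v,u)\mid u).
$$

Combining these,

$$
\|X\|_\lambda^2=\mathbb E\,\Phi(u,\ell-1)-\mathbb E\|\beta\|^2+\lambda\,\mathbb E\|\beta-e\|^2+\lambda\nu .
$$

Since $\alpha+\lambda=1$, we have $\|\alpha\beta+\lambda e\|^2=\alpha\|\beta\|^2+\lambda\|e\|^2-\alpha\lambda\|\beta-e\|^2$. Multiplying the last display by $\alpha$ therefore gives

$$
\alpha\|X\|_\lambda^2+\mathbb E\|\alpha\beta+\lambda e\|^2=\alpha\,\mathbb E\,\Phi(u,\ell-1)+\lambda\,\mathbb E\|e\|^2+\alpha\lambda\nu .
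\tag{3}
$$

Now $Z(v,\ell)-z_v^\ell=W_\ell X$. Lemma 1 and $\|W_\ell\|\le1$ give

$$
\Phi(v,\ell)\le\|Z(v,\ell)-z_v^\ell\|_\lambda^2\le\|X\|_\lambda^2 .
$$

So (3) telescopes along the walk from $(v,\ell)$, and we get

$$
\alpha\|Z(v,\ell)-z_v^\ell\|_\lambda^2+\sum_{i=1}^\ell\mathbb E\|\partial^i(\lambda g+\alpha m-h)(v_i,v_{i-1})\|^2\le R .
$$

Both claims follow, because $\lambda\,\mathbb E\|\cdot\|^2\le\|\cdot\|_\lambda^2$ and $\sigma$ is 1-Lipschitz. ∎

**Lemma 2.** If all $\|W_\ell\|\le1$ and $\|x_u\|\le1$, then $\|h_v^\ell-o^\ell\|\le1$ for all $v,\ell$, and $\mathcal E(h-o)\le1$.

*Proof.* Each layer map is 1-Lipschitz, and $o$ is constant across nodes. For $u\sim P_{v\cdot}$,

$$
\|h_v^\ell-o^\ell\|^2\le\|(Ph^{\ell-1})_v-o^{\ell-1}\|^2=\mathbb E\|h_u^{\ell-1}-o^{\ell-1}\|^2-\mathbb E\|\partial^\ell(h-o)(v,u)\|^2 .
$$

Telescope down to layer $0$. ∎

Write $g_k=\mathbb EG_k$. Say that level $k$ is *accurate* if

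$$
\mathcal E(g_k-h)\le q^k\qquad\text{and}\qquad\max_{v,\ell}\mathbb E\|G_k(v,\ell)-h_v^\ell\|^2\le Aq^k .
$$

**Lemma 3.** Suppose all $\|W_\ell\|\le1$ and levels $0,\dots,k$ are accurate. Then

$$
\mathcal E(\lambda g_k+\alpha\,\mathbb EH_k-h)\le q^{k+1}.
$$

Moreover, $H_k$ and its pre-activations have mean-square error at most $Aq^k/4$ at every node and layer.

*Proof.* The means of the brackets in Algorithm 1 telescope, so $C_k$ is a control for $g_k$. Its first term contributes at most $LAq^k/n_{k,k}\le q^k/20$ to $\mathcal N(C_k)$.

One draw of the $j$th bracket has variance at most

$$
\mathbb E\|\partial^\ell(g_j-g_{j-1})(v,u')\|^2+Aq^j+Aq^{j-1}.
$$

We have $\mathcal E(g_j-g_{j-1})\le4q^{j-1}$. Along a walk these variances therefore sum, in expectation, to at most $(4+2AL)q^{j-1}\le4ALq^j$, where we used $q\ge3/4$. Hence

$$
\mathcal N(C_k)\le\frac{q^k}{20}+\frac{q^k}5\sum_{i\ge1}i^{-2}\le\frac{q^k}2 .
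$$

Apply Proposition 1. It has $R\le(\lambda+\alpha/2)q^k=q^{k+1}$ and $R/(\alpha\lambda)\le2q^k/\alpha=Aq^k/4$. ∎

### A.2 Remaining steps toward Theorem 1

*Rescaling.* If $\Lambda=0$, then both $h_v^L$ and the estimate equal $o^L$. Otherwise, divide layer $\ell$ by $\Lambda_\ell=\max_u\|x_u\|\prod_{i\le\ell}\|W_i\|$. Features and weights then have norm at most $1$, and the activation at layer $\ell$ becomes $\sigma(\Lambda_\ell z)/\Lambda_\ell$. This function is 1-Lipschitz and satisfies Lemma 1 with the same $\lambda$. No other property of the activation was used in Proposition 1 or Lemmas 2 and 3. The algorithm commutes with the rescaling, so we may work with the rescaled network.

*Accuracy.* Level $0$ is accurate by Lemma 2. If levels $0,\dots,k$ are accurate, Lemma 3 gives $\mathcal E(g_{k+1}-h)\le q^{k+1}$. By the triangle inequality, the root-mean-square error of $G_{k+1}$ is at most

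$$
(\lambda+\alpha/2)\sqrt{Aq^k}\le\sqrt{Aq^{k+1}} .
$$

So every level is accurate.

*Cost.* Let $t_k\ge1$ and $s_k$ be the largest costs of $G_k$ and $H_k$, and put $\bar t_k=q^kt_k$. Once $o$ has been computed, $t_0=1$. A walk calls at most $L$ controls, so

$$
s_k\le CL\Big(n_{k,k}t_k+\sum_{j=1}^kn_{k,j}(t_j+t_{j-1})\Big),
\qquad\text{hence}\qquad
q^ks_k\le CL^2\sum_{j=0}^k(k-j+1)^2\,\bar t_j .
\tag{4}
$$

Since $t_{k+1}\le t_k+s_k+O(1)$, there is $C'\ge1$ with

$$
\bar t_{k+1}\le C'L^2\sum_{j\le k}(k-j+1)^2\,\bar t_j .
$$

Using $\sum_{i\ge0}(i+1)^22^{-i}=12$, induction gives $\bar t_k\le(12C'L^2)^k$. Thus $t_k=L^{O(k)}$, and $k=O(\log(1/\varepsilon))$.

A depth-first implementation has $O(k)$ active calls. Each holds one walk and a constant number of vectors, which proves the memory bound. ∎

## Appendix B. Proof of Theorem 2

### B.1 Estimating embeddings

Levels up to $k_0$ are accurate by Appendix A. Let $k>k_0$, and suppose all lower levels are accurate. For a random vector $X$, Taylor's theorem gives

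$$
\|\mathbb E\sigma(z+X)-\sigma(z)\|\le\|\mathbb EX\|+\tfrac12L_\sigma\,\mathbb E\|X\|^2 .
$$

Apply this to the pre-activation errors of $H_{k'}$. Their means are bounded by the largest bias in the preceding layer, and Lemma 3 bounds their second moments. Summing over layers, the bias of $H_{k'}$ is everywhere at most $L_\sigma ALq^{k'}$.

Since $g_k=\mathbb EH_{k'}$, the choice of $k_0$ gives

$$
\mathcal E(g_k-h)\le L\,(L_\sigma ALq^{k'})^2\le L_\sigma^2A^2L^3q^{4k/3}\le q^k .
$$

The squared bias of $G_k$ is also at most $q^k$. Averaging makes its variance at most $Aq^k/4$. Hence level $k$ is accurate.

By (4),

$$
\bar t_k\le Cq^{k'}s_{k'}\le CL^2k^3\max_{j\le k'}\bar t_j .
$$

As $k'\le5k/6$, after $O(\log k)$ applications the index is at most $k_0$. Therefore

$$
\bar t_k\le(Lk)^{O(\log k)}L^{O(k_0)}\le\exp\big(O(\log^2L+\log^2k)\big).
$$

The last bound also holds for $k\le k_0$. Taking the least $k$ with $Aq^k\le\varepsilon^2$ proves part 1 for $h_v^\ell$.

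To estimate $z_v^\ell$, stop the network at layer $\ell$ and replace its last activation by the identity. The identity satisfies Lemma 1 and the Taylor bound, so the same proof applies.

### B.2 Estimating gradients

Draw a labeled node $v_L$ and a walk $v_L,\dots,v_0$. Given vectors $z^1,\dots,z^L$, put $h^0=x_{v_0}$ and $h^i=\sigma(z^i)$, and define

$$
\delta_L=\sigma'(z^L)\odot\nabla f_{v_L}(h^L),\qquad\delta_i=\sigma'(z^i)\odot W_{i+1}^\top\delta_{i+1}.
$$

Let $\Gamma$ be the parameter vector with blocks $(\delta_i(h^{i-1})^\top,\delta_i)$. By the chain rule, $\nabla\mathcal L(\theta)=\mathbb E\Gamma^*$, where $\Gamma^*$ is $\Gamma$ evaluated at $z^i=z_{v_i}^i$.

The true pre-activations lie in the ball of radius $1+LB$. Induction on layers gives

$$
\|z_v^\ell(\theta)-z_v^\ell(\theta')\|\le\sum_i\big((1+LB)\|W_i-W_i'\|+\|b_i-b_i'\|\big).
\tag{5}
$$

We also have $\|\delta_i\|\le1$. For two sets of arguments,

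$$
\|\delta_i-\delta_i'\|\le(1+L_\sigma)\sum_j\|z^j-z'^j\|+\sum_j\|W_j-W_j'\| .
$$

So, when all $z^i$ lie in that ball, $\Gamma$ is bounded and Lipschitz in $(\theta,z)$ with constants $(LB)^{O(1)}$. Together with (5), this gives $L_F=(LB)^{O(1)}$.

Let $\Gamma_j$ be $\Gamma$ evaluated at estimates of the pre-activations along the walk. Each estimate has root-mean-square error $2^{-j}$ and is projected onto the ball. For some $M=(LB)^{O(1)}$,

$$
\|\Gamma_j\|\le M,\qquad\mathbb E\|\Gamma_j-\Gamma^*\|^2\le M^24^{-j}.
$$

Take $J=\lceil\log_2(M/\varepsilon)\rceil$ and independent variables $I_j\sim\mathrm{Bernoulli}(4^{-j})$. Define

$$
\hat g=\Gamma_1+\sum_{j=2}^JI_j\,4^j(\Gamma_j-\Gamma_{j-1}).
$$

All terms share the walk. A difference is computed, from fresh estimates, only when $I_j=1$.

Then $\mathbb E\hat g=\mathbb E\Gamma_J$, so the bias is at most $\varepsilon$. Each term has root-mean-square norm at most $3M$, so $\mathbb E\|\hat g\|^2\le9M^2J^2$. By part 1, the $j$th difference costs $4^j\exp(O(\log^2L+\log^2J))$, and it is computed with probability $4^{-j}$. This proves part 2.

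### B.3 Remaining steps toward Theorem 2

Let $\bar g_t$ be a mini-batch average of $\hat g$ at $\theta_t$. Put

$$
e_t=\bar g_t-\nabla\mathcal L(\theta_t),\qquad\theta_{t+1}=\Pi_\Theta(\theta_t-\bar g_t/L_F),\qquad r_t=L_F(\theta_t-\theta_{t+1}).
$$

The projection satisfies $\langle\bar g_t,r_t\rangle\ge\|r_t\|^2$ and $\|\mathcal G(\theta_t)-r_t\|\le\|e_t\|$. By smoothness,

$$
L_F\big(\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\big)\le-\tfrac12\|r_t\|^2+\|e_t\|\|r_t\|\le-\tfrac14\|r_t\|^2+\|e_t\|^2 .
$$

The loss varies by at most $2(1+LB)$ on $\Theta$. Summing over $t$ gives

$$
\frac1T\sum_{t=1}^T\mathbb E\|\mathcal G(\theta_t)\|^2\le\frac{16L_F(1+LB)}T+10\max_t\mathbb E\|e_t\|^2 .
$$

Use bias $\varepsilon/10$, batches of size $O(M^2J^2\varepsilon^{-2})$, and $T=(LB)^{O(1)}\varepsilon^{-2}$. Returning a uniformly random iterate proves part 3. ∎

## Appendix C. Proof of Theorem 3

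### C.1 The upper bound

We may assume $f_v(0)=0$, so that $|f_v(h_v^L)|\le1+LB$. Draw $O(L^2B^2\varepsilon^{-2})$ labeled nodes and apply Theorem 1 to each, with accuracy a small constant times $\varepsilon$. For any fixed $\theta$, the average loss is within $\varepsilon/4$ of $\mathcal L(\theta)$ with probability at least $3/4$. The queries do not depend on $\theta$.

By (5) and a volume bound, $\Theta$ has a subset of size $(CL^2B/\varepsilon)^{L(d^2+d)}$ that contains an $\varepsilon/2$-minimizer. Repeat the experiment $O(Ld^2\log(LB/\varepsilon))$ times and take medians. With probability at least $2/3$, the medians at all points of this subset are accurate to $\varepsilon/4$. Return the point with the smallest median. This proves part 1.

### C.2 Supporting lemmas for the lower bound

Let $\psi(z)=z/\sqrt{1+z^2}$ and $\psi_\rho(z)=\rho\,\psi(z/\rho)$. These functions are odd and 1-Lipschitz. We first show that layers of norm one can imitate them.

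**Lemma 4.** Let $\Psi:\mathbb R^K\to\mathbb R^K$ apply $\psi_\rho$, with $\rho\le1$, to some coordinates and leave the others unchanged. For every $n\ge\rho^{-2}$ there is a linear isometry $V$ into dimension at most $CKn^2$ such that

$$
\|V^\top\sigma^{\circ n}(Vz)-\Psi(z)\|\le\frac C{\rho\sqrt n}\qquad\text{whenever }\|z\|\le1 .
$$

*Proof.* Assumption 1 gives $\sigma(z)=z-c_0z^3+O(z^4)$ with $c_0>0$. The maps $\varphi_t(z)=z/\sqrt{1+2c_0tz^2}$ form a semigroup, and $|\sigma(z)-\varphi_1(z)|\le Cz^4$ on $[-1,1]$. Since $\sigma$ is 1-Lipschitz,

$$
|\sigma^{\circ n}(z)-\varphi_n(z)|\le C\sum_{i\ge0}\varphi_i(z)^4\le Cz^2 .
$$

Let $V$ copy a coordinate $z$ into $r$ coordinates equal to $z/\sqrt r$. The resulting output coordinate is

$$
\sqrt r\,\sigma^{\circ n}(z/\sqrt r)=\varphi_{n/r}(z)+O(z^2/\sqrt r).
$$

For an unchanged coordinate take $r=n^2$, which gives error $O(|z|/n)$.

For the other coordinates take $r=\lceil2c_0n\rho^2\rceil$. Without rounding, $\varphi_{n/r}$ would equal $\psi_\rho$. Since $|t\,\partial_t\varphi_t(z)|\le|z|/2$, rounding changes it by $O(|z|/(n\rho^2))$. So every coordinate has error $O(|z|/(\rho\sqrt n))$. ∎

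Next we hide a sign in a way that $\psi$ can detect but low frequencies cannot.

**Lemma 5.** There are distributions $\mu_{+1},\mu_{-1}$ with mean zero and finite sixth moments whose characteristic functions agree on $[-1,1]$. For some constants $a\ge1$ and $\gamma_0\in(0,1/2]$, they satisfy $\mathbb E_{U\sim\mu_\eta}\psi(aU)=2\gamma_0\eta$.

*Proof.* Let $p(t)=(\sin(t/8)/(t/8))^8$. Its Fourier transform $\hat p$ is supported in $[-1,1]$. Let $\mu_\eta$ be proportional to $p$ on $3\mathbb Z+\eta$. Since $2\pi/3>2$, Poisson summation gives

$$
\sum_{u\in3\mathbb Z+\eta}p(u)e^{i\omega u}=\hat p(\omega)/3\qquad(|\omega|\le1).
$$

So the characteristic functions agree on $[-1,1]$. The sixth moments are finite because $p(t)\le(8/t)^8$. The two laws are mirror images and have equal means, so both means are zero.

As $a\to\infty$, $\mathbb E_{\mu_{+1}}\psi(aU)$ tends to a positive multiple of

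$$
\sum_{j\ge0}\big(p(3j+1)-p(3j+2)\big).
$$

The terms with $j\le7$ are positive, because $p$ decreases on $[0,8\pi]$, and the first exceeds $0.05$. The remaining terms sum to at least $-\sum_{n\ge26}(8/n)^8>-0.001$. So a large $a$ works for $\eta=1$. The case $\eta=-1$ follows by reflection. ∎

Let $K\ge4$ be a power of $4$. Let $Q_{ij}=(-1)^{\langle i,j\rangle}/\sqrt K$ be the Walsh–Hadamard matrix, indexed by binary vectors. It is symmetric and orthogonal.

**Lemma 6.** There is a constant $\tau\in(0,1/2]$ with the following property. Write $\widehat U=\tau^{-1}Q\sin(\tau QU)$. For every $y\in[-1,1]^K$ there is a law $\nu_y$ on $\mathbb R^K$ such that

$$
\mathbb E_{U\sim\nu_y}\psi(a\widehat U)=\gamma_0\,y,
$$

and the characteristic function of $\nu_y$ on $[-1,1]^K$ does not depend on $y$.

*Proof.* For $\eta\in\{\pm1\}^K$, let $U$ have independent coordinates $U_i\sim\mu_{\eta_i}$. The number $\mathbb E(\widehat U_i-U_i)^2$ is determined by the characteristic function of $U$ and its first two derivatives at points with $\|\omega\|_\infty\le2\tau/\sqrt K<1$. So it does not depend on $\eta$, and we may compute it with identically distributed coordinates.

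Translating the indices of $U$ by $i_0$ multiplies $(QU)_j$ by $(-1)^{\langle i_0,j\rangle}$. Since sine is odd, this translates the indices of $\widehat U$ by $i_0$. Hence the error is the same for all $i$, and

$$
\mathbb E(\widehat U_i-U_i)^2=\frac1{K\tau^2}\,\mathbb E\|\sin(\tau QU)-\tau QU\|^2\le\frac{\tau^4}{36}\max_j\mathbb E(QU)_j^6\le C\tau^4 .
$$

The last step holds because $(QU)_j$ is a normalized sum of independent centered variables with bounded sixth moments.

Choose $\tau$ so that $a\sqrt C\tau^2\le\gamma_0$. Then $F(\eta)=\mathbb E\psi(a\widehat U)$ satisfies $\eta_iF_i(\eta)\ge\gamma_0$ for all $i$ and $\eta$. For any vector $w$, taking $\eta$ to be its sign vector gives $\langle w,F(\eta)\rangle\ge\gamma_0\|w\|_1$. By the separation theorem, the convex hull of the points $F(\eta)$ contains $\gamma_0[-1,1]^K$. Let $\nu_y$ be a corresponding mixture of the product laws. ∎

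### C.3 The hard tree

Fix a large integer $D$. A *gadget* is a tree of fixed shape. Given a value $y\in[-1,1]^K$ at its root, it assigns random values to its leaves as follows.

1. The root has $D$ children. Each independently draws $U\sim\nu_y$.
2. Each of these has $D$ children. Given $U$, each independently draws $\xi\in\{\pm1\}^K$ with independent coordinates and mean $\sin(\tau QU)$.
3. Each $\xi$-node is the root of a complete binary tree of depth $K$. Every node at depth $j-1$ of this binary tree independently draws a uniform pair $(s_0,s_1)\in\{-1,0,1\}^2$ subject to $s_0+s_1\equiv\xi_j\pmod3$. It passes one share to each child.

The value of a leaf is the vector of the $K$ shares on its path. We stack $m$ layers of gadgets, making each leaf the root of a new gadget with fresh randomness. A final leaf with value $s$ has feature $s/\sqrt K$. All other features are zero.

**Lemma 7 (Hiding).** The joint law of any set of fewer than $K^{m/2}$ features does not depend on the root value.

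*Proof.* First consider at most $t=\sqrt K$ leaves of one gadget. If their paths use only one child of a binary node, the share they see there is uniform, whatever $\xi$ is. They use both children at fewer than $t$ binary nodes. So their law is determined by the joint law of fewer than $t$ coordinates of the vectors $\xi$.

These coordinates are signs, so their law is determined by their mixed moments. Each mixed moment is a product, over $U$-nodes, of terms $\mathbb E\prod_j\sin(\tau(QU)_j)$ with at most $t$ factors. Such a term is a linear combination of values of the characteristic function of $\nu_y$ at points with $\|\omega\|_\infty\le t\tau/\sqrt K\le1$. By Lemma 6, it does not depend on $y$.

Now induct on $m$; the case $m=0$ is empty. Choose fewer than $t^m$ final leaves. Call a leaf of the top gadget *heavy* if at least $t^{m-1}$ chosen leaves lie in its subtree. There are fewer than $t$ heavy leaves.

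Given the leaf values of the top gadget, the subtrees below them are independent. By induction, the chosen features in a non-heavy subtree have a fixed law. So the joint law of all chosen features is determined by the law of the heavy values, which does not depend on $y$. ∎

A *stage* averages over children, multiplies by an orthogonal matrix, and applies a map $\Psi$ as in Lemma 4. Put

$$
\gamma_1=\frac{2\psi(1/2)-\psi(1)}3>0,\qquad\gamma=\frac{\gamma_0\gamma_1\tau}a<1 .
$$

**Lemma 8 (Decoding).** There is a sequence of $m(K+2)$ stages, with scales in $[\gamma^m/\sqrt K,\,1]$, whose output at a root with value $y$ has root-mean-square distance at most $2m/\sqrt D$ from $\gamma^my/\sqrt K$.

*Proof.* Suppose each leaf of a gadget holds exactly $\rho$ times its value, where $\rho\le1/\sqrt K$.

At a binary node that shares coordinate $j$, average and apply $\psi_\rho$ to that coordinate only. Lower stages have left this coordinate unchanged, so the result is $\rho\,\psi((s_0+s_1)/2)$. For $\xi_j=1$ the possible pairs are $(0,1)$, $(1,0)$ and $(-1,-1)$. For $\xi_j=-1$ they are the negatives of these. So the conditional mean is $\rho\gamma_1\xi_j$, and higher binary stages only average this coordinate.

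Given $U$, the outputs of the $\xi$-nodes are therefore independent, with mean $\rho\gamma_1\sin(\tau QU)$. At a $U$-node, average, multiply by $Q$, and apply $\psi_{\rho'}$ to all coordinates, where $\rho'=\rho\gamma_1\tau/a$. If the average is replaced by its conditional mean, the output is $\rho'\psi(a\widehat U)$.

At the gadget root, only average. By Lemma 6, the mean is $\rho'\gamma_0y=\gamma\rho y$.

All vectors lie in the unit ball. So each of the two replacements of an average by its mean has root-mean-square error at most $1/\sqrt D$. Stages do not increase such errors. Start from $\rho=1/\sqrt K$ and add the errors of the $m$ layers of gadgets. ∎

### C.4 Remaining steps toward Theorem 3

*Parameters.* Let $K$ be the largest power of $4$ not exceeding $L^{1/10}$. Let $m$ be the largest integer with $\gamma^m\ge\max\{1/K,4\varepsilon\}$. For large $L$ and small $\varepsilon$, we have $m=\Theta(\log\min\{L,1/\varepsilon\})$. So it suffices to prove a lower bound of $K^{m/2}$ queries.

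*The network.* Split the $L$ layers into $m(K+2)$ blocks, each of length at least $n=\lfloor L/(m(K+2))\rfloor\ge K^9/(4m)$. Replace each internal node of the tree by a path with as many nodes as its block has layers.

Implement each stage by Lemma 4. The first weight matrix of a block is the product of its isometry $V$, its orthogonal matrix, and the transpose of the preceding block's isometry, if there is one. The other weights of the block are identities. Pad with zeros to a common width $d\le L^3$. All weights have norm at most $1$ and all biases vanish. This defines $\theta^*$.

Every block is 1-Lipschitz and fixes zero. So the total error of the implementation is at most

$$
m(K+2)\,\frac{C\sqrt K}{\gamma^m\sqrt n}\le Cm^{3/2}K^{-2}\le\gamma^m/8
$$

for large $L$.

*The undirected graph.* So far each node averages over its children only. Working upward, replace every child subtree by $D$ identical copies, and then make all edges undirected. The copies have identical features, so Lemma 7 still holds.

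A parent now has weight at most $1/D$ in the average at an internal node. By Lemma 2, any two embeddings in one layer are within distance $2$. Hence, for every $\theta\in\Theta$, the output at the root changes by at most $2L/D$.

Let $e=V\mathbf 1/\sqrt K$, where $V$ is the isometry of the last block. This is a unit vector. Suppose the root value is $\zeta\mathbf 1$ with $\zeta\in\{\pm1\}$. For large $D$, Lemma 8 gives

$$
|\langle e,h_{\mathrm{root}}^L\rangle-\zeta\gamma^m|\le\gamma^m/4\quad\text{with probability at least }0.99 .
\tag{6}
$$

Take two such trees, independent given a uniform sign $\zeta$. Their roots $r_1,r_2$ have values $\zeta\mathbf 1$ and $-\zeta\mathbf 1$. Their losses are $f_{r_1}(h)=-\langle e,h\rangle$ and $f_{r_2}(h)=\langle e,h\rangle$.

Consider an algorithm that reads fewer than $K^{m/2}$ features, and fix its random coins. A given transcript occurs exactly when a specified set of features takes specified values. By Lemma 7, the transcript is independent of $\zeta$, and so is the output.

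*Inference.* Since $\varepsilon\le\gamma^m/4$, a successful estimate determines $\zeta$ whenever (6) holds. The algorithm would then guess $\zeta$ with probability at least $2/3-0.01>1/2$. This is impossible.

*Training.* Replacing the orthogonal matrix $I$ of the last stage by $-I$ reverses the sign in (6). Therefore $\min_\Theta\mathcal L\le-\frac34\gamma^m$ with probability at least $0.98$.

For any $\theta$, evaluate the network on the directed tree with root value $y$, but replace the average over the top $D$ subtrees by its expectation. Let $M(\theta,y)$ be the inner product of the result with $e$.

Condition on $\zeta$ and on the transcript, which fixes the output $\hat\theta$. In each tree, fewer than $K^{m/2}$ of the top subtrees have been queried. The others remain independent and keep their original law. By Lemma 2, their joint average with the queried subtrees is within $2K^{m/2}/D+1/\sqrt D$ of that expectation, in root mean square. Thus, for large $D$, with probability at least $0.99$,

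$$
\Big|\mathcal L(\hat\theta)-\tfrac12\big(M(\hat\theta,-\zeta\mathbf 1)-M(\hat\theta,\zeta\mathbf 1)\big)\Big|\le\gamma^m/4 .
$$

The difference of the two $M$ terms changes sign with $\zeta$, and $\hat\theta$ is independent of $\zeta$. So this difference is nonnegative with probability at least $1/2$.

With probability at least $0.47$, the excess loss is therefore at least $\gamma^m/2>\varepsilon$. Hence, for some choice of features, the algorithm succeeds with probability less than $2/3$. ∎
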